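\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{innerass}{Assumption}
\newenvironment{ass}[1]{\renewcommand\theinnerass{#1}\innerass}{\endinnerass}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\Bias}{\mathrm{Bias}}

\title{Marginal Causal Responses in Continuous Difference-in-Differences
without Rank Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Under parallel trends, comparisons across dose groups mix causal responses with selection on gains. We separate the two, without an instrument, when units choose doses against a common but unobserved cost schedule. Gains, tastes and price sensitivity may be dependent and of any dimension. We assume that certain population means are $C^s$, for some $s\ge2$. The data then reveal the flux of a smooth vector field across the graph of the dose distribution function, and the causal response of marginal units is the divergence of that field. If the dose density is bounded above and away from zero, this response is identified, at all but countably many doses, exactly where the distribution function is not locally $C^s$. An isolated jump in an otherwise smooth density does not identify it, and the usual average causal response of the treated is never identified in this model. Given known derivative and moment bounds, we construct a confidence interval for the mean marginal response that is valid in finite samples whether or not the response is identified. Its length has the minimax order for dose distributions that are rough at every scale, and for a class with finitely many brackets.
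\end{abstract}

\section{Introduction}

A difference-in-differences (DiD) design with a continuous treatment is often used to ask what a larger dose would do. Callaway, Goodman-Bacon and Sant'Anna (2025, henceforth CGBS) show that parallel trends does not answer this question. The slope of the outcome change in the dose equals a causal response plus a selection term, because units that take different doses may gain different amounts from the same dose. Their strong parallel trends assumption restores a causal interpretation by ruling out such selection, and they caution that it is often implausible.

This paper allows selection on gains and characterizes when causal responses can still be recovered. We study units that choose a dose against a common cost schedule, which the researcher does not observe. The distribution of unit characteristics is smooth, but the schedule need not be. We do not restrict the dimension of heterogeneity, and we do not assume rank invariance: units may differ in price sensitivity, so a different schedule would reorder them, and some may not respond to prices at all.

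Our starting point is an accounting identity. Moving along the dose distribution changes observed outcomes because the dose changes, because the units change, and because units with different gains pass one another in their willingness to pay. These effects combine into one smooth vector field on the plane of doses and ranks. The data reveal its flux across a single curve, the graph of the dose distribution function $F$. Its divergence is the causal response of the units who are on the margin at each dose. We call this the \emph{marginal causal response}. It is the parameter that a small randomized change in prices would recover.

Our main result says when the flux across one curve determines the divergence (Theorem \ref{thm:id}). Suppose the field is $C^s$ and the dose density is bounded above and away from zero. Where $F$ is locally $C^s$, the data say nothing about the marginal causal response. At all but countably many of the remaining doses, they determine it. The exceptions matter: a single jump in an otherwise smooth density is not enough. The choice of parameter also matters. The average causal response of the treated, as CGBS define it, is not identified in this model for any such $F$.

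We then turn to the mean of the marginal causal response. Given bounds on the field's derivatives and on the second moment of the outcome change, we construct a confidence interval that is valid in finite samples and needs no identification condition (Theorem \ref{thm:cover}). When $F$ has H\"older exponent $\gamma\in(1,s)$ and is no smoother on any interval, the minimax error is of order $n^{-(s-\gamma)/(2s)}$. When the density alternates between two values on $m\le n^{1/(2s)}$ equal brackets, it is of order $m^{-(s-1)}$. Our estimator and interval attain both orders (Theorem \ref{thm:rate}).

The smoothness assumption is substantive. It attributes irregularities in the dose distribution to incentives, and not to the characteristics of units. The paper is theoretical and contains no simulation or application.

\medskip
\noindent\textbf{Related Literature:} CGBS sign the selection term under a monotonicity assumption, and Yu (2026) bounds it by a sensitivity parameter. We give conditions under which no assumption on its sign or size is needed. Our target is the continuous-dose version of the marginal treatment effect in ordered choice (Heckman, Urzua and Vytlacil, 2006) and of the parameter in Angrist, Graddy and Imbens (2000). Those papers use instruments. The observation that choice probabilities under a convex schedule depend only on the local price is due to Blomquist, Kumar, Liang and Newey (2015).

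The closest work without instruments uses the shape of the treatment distribution. Park and Gupta (2012) and Breitung, Mayer and Wied (2024) use the treatment's rank to form a Gaussian control function in a linear model, and obtain identification from non-normality. Caetano, Caetano, Goff and Nielsen (2025) identify a marginal effect at a bunching point, using a scalar selection variable and deconvolution. Control functions generally fail when selection depends on more than one unobservable (Kasy, 2011), which is the case we study. Regression kink and many-threshold designs (Card, Lee, Pei and Weber, 2015; Bertanha, 2020) require an observed running variable. Our negative result for one kink parallels that of Blomquist, Newey, Kumar and Liang (2021) for elasticities.

The idea that a rough regressor can be separated from a smoother confounder appears in spatial statistics, for a linear slope and observed locations (Datta and Stein, 2025). In rough path theory, a sufficiently rough driver determines its integrand (Hairer and Pillai, 2013; Friz and Shekhar, 2013). We also borrow bias-aware inference (Donoho, 1994; Armstrong and Koles\'ar, 2018), self-similarity conditions (Gin\'e and Nickl, 2010), and the idea of polynomial inequalities on irregular sets (Jonsson and Wallin, 1984). To our knowledge, the divergence representation and the resulting identification criterion are new.

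\section{Motivating the Selection Model}\label{sec:roy}

Let $\tau(l)$ be a treated unit's gain from dose $l\in(0,1)$. Suppose the unit chooses an interior dose $D$ to maximize a strictly concave private benefit minus a convex cost. Write $V(l)$ for its marginal benefit and $p(l)$ for the marginal cost, which is continuous and common to all units. The benefit may depend on $\tau$ in any way, and it need not equal the outcome. Concavity gives
\[
D\le l \iff V(l)\le p(l).
\]
A unit that ignores prices fits the same rule, with $V(l)=-\infty$ when $D\le l$ and $V(l)=+\infty$ otherwise.

Consider the three functions
\begin{equation}\label{eq:prim}
G(l,v)=\P(V(l)\le v),\qquad \E[\tau(l)\one{V(l)\le v}],\qquad \E[\tau'(l)\one{V(l)\le v}].
\end{equation}
They describe the treated population and do not involve the schedule. Suppose they are $C^{s+1}$ near the graph of $p$, with $G_v>0$. The dose distribution is $F(l)=G(l,p(l))$, so $F$ is $C^s$ near a dose exactly when $p$ is. Thus $F$ records the irregularities of a schedule that we do not see.

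Let $R(l)$ be the unit's rank in the distribution of $V(l)$, with ties broken at random. Then $D\le l$ if and only if $R(l)\le F(l)$. If the curves $V(\cdot)$ never cross, $R(l)$ does not depend on $l$. This is rank invariance. When price sensitivity varies, the curves generally do cross. A sharp rise in the marginal cost then holds back the sensitive units more than the others, so the composition of a dose group depends on the slope of the schedule as well as on its level.

\section{Baseline Case: Two Periods}

No unit is treated in period 1. In period 2, a unit either remains untreated, with $D=0$, or receives a dose in a bounded interval, which we relabel as $(0,1)$. Write $\Delta Y=Y_2-Y_1$, $\tau(l)=Y_2(l)-Y_2(0)$ and $\mu_0=\E[\Delta Y\mid D=0]$. Unless we condition on $D=0$, all probabilities and expectations refer to treated units. Subscripts $l$ and $u$ denote partial derivatives. Fix an integer $s\ge2$.

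\begin{ass}{1}[Sampling]\label{a:1}
The observations $(Y_1,Y_2,D)$ are i.i.d., with $Y_1=Y_1(0)$ and $Y_2=Y_2(D)$. Treated and untreated units both have positive probability. The treated dose has a continuous distribution function $F$, with $0<F<1$ on $(0,1)$. The function $\tau$ is $C^1$ on $(0,1)$. The variables $\Delta Y$, $\tau(D)$ and $\sup_{K}(|\tau|+|\tau'|)$ are integrable, for every compact $K\subset(0,1)$.
\end{ass}

\begin{ass}{PT}[Parallel Trends]\label{a:pt}
$\E[Y_2(0)-Y_1(0)\mid D]=\mu_0$ almost surely.
\end{ass}

Let $\Gamma=\{(l,F(l)):0<l<1\}$ be the graph of $F$.

\begin{ass}{SM}[Smooth Margins]\label{a:sm}
For each $l\in(0,1)$ there is a uniform random variable $R(l)$ with $\one{D\le l}=\one{R(l)\le F(l)}$ almost surely. Define
\[
H(l,u)=\E[\tau(l)\one{R(l)\le u}],\qquad J(l,u)=\E[\tau'(l)\one{R(l)\le u}].
\]
On an open neighborhood of $\Gamma$, $H$ is $C^2$, $J$ is $C^1$, and the functions $A=H_u$ and $B=J-H_l$ are $C^s$.
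\end{ass}

The model of Section \ref{sec:roy} satisfies Assumption \ref{a:sm}, by the change of variables $u=G(l,v)$ in \eqref{eq:prim}. So does any population in which $\tau$ is independent of $D$ and has a $C^s$ mean: take $R(l)=F(D)$. We call $(A,B)$ the \emph{field} of the population. Its first component is the mean gain at rank $u$. Its second measures how gains are carried across ranks, and it is zero under rank invariance.

\subsection{Parameters of Interest}

CGBS study $ACRT(d|d)=\E[\tau'(d)\mid D=d]$ and its mean, $ACRT^{\mathrm{loc}}=\E[\tau'(D)]$. We define the marginal causal response and its mean by
\[
MCR(d)=J_u(d,F(d))=\E[\tau'(d)\mid R(d)=F(d)],\qquad \theta=\E[MCR(D)].
\]
Statements about $\theta$ and $ACRT^{\mathrm{loc}}$ concern populations for which these means exist. Under rank invariance, $MCR(d)=ACRT(d|d)$. In general, $MCR(d)$ gives more weight to the members of dose group $d$ who respond more to prices.

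These are the weights that matter for policy. Suppose a change in the schedule leads to doses $\widetilde D$ with $\one{\widetilde D\le l}=\one{R(l)\le F(l)-\varepsilon\delta(l)}$, where $\delta$ is continuous with compact support. Since $\tau(\widetilde D)-\tau(D)=\int\tau'(l)(\one{D\le l}-\one{\widetilde D\le l})\,dl$, we have
\[
\E[\tau(\widetilde D)-\tau(D)]=\varepsilon\int\delta(l)\,MCR(l)\,dl+o(\varepsilon),
\qquad \E[\widetilde D-D]=\varepsilon\int\delta(l)\,dl .
\]
So $MCR$ determines the first-order effect of every such reform. The summary $\theta$ weights the margins by the dose distribution, as CGBS recommend.

\subsection{Identification}

We first describe what the data reveal. All proofs are in Appendix \ref{app}.

\begin{theorem}\label{thm:flux}
Under Assumptions \ref{a:1}, \ref{a:pt} and \ref{a:sm}, for $0<l_1<l_2<1$,
\begin{equation}\label{eq:flux}
\E[(\Delta Y-\mu_0)\one{l_1<D\le l_2}]=\int_{l_1}^{l_2}A(l,F(l))\,dF(l)-\int_{l_1}^{l_2}B(l,F(l))\,dl .
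\end{equation}
Moreover, $MCR(d)=(A_l+B_u)(d,F(d))$.
\end{theorem}

The right side of \eqref{eq:flux} is the flux of $(A,B)$ across $\Gamma$, and $MCR$ is the divergence of $(A,B)$. If $F$ has a positive density $f$, the usual DiD curve is
\[
\E[\Delta Y\mid D=d]-\mu_0=A(d,F(d))-\frac{B(d,F(d))}{f(d)}
\]
for almost every $d$. It depends on the dose density as well as on the dose and its rank. In particular, it can jump even though every unit's response is smooth.

\begin{ass}{2}[Dose Density]\label{a:2}
$F$ has a density $f$ with $1/L\le f\le L$, for some finite $L\ge1$.
\end{ass}

Call a dose \emph{regular} if $F$ is $C^s$ on a neighborhood of it. Let $S\subseteq(0,1)$ be the set of all other doses. It is determined by the distribution of $D$. The \emph{identified set} of a parameter collects its values over all populations that satisfy the assumptions and generate the observed distribution of $(Y_1,Y_2,D)$.

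\begin{theorem}\label{thm:id}
Under Assumptions \ref{a:1}, \ref{a:2}, \ref{a:pt} and \ref{a:sm}:
\begin{itemize}
\item[(a)] If $d\notin S$, the identified set for $MCR(d)$ is $\mathbb R$.
\item[(b)] If $d$ is a limit of points of $S$ from both the left and the right, $MCR(d)$ is point identified. All but countably many points of $S$ have this property.
\item[(c)] If $F$ is $C^{s+1}$ on $[d-\varepsilon,d]$ and on $[d,d+\varepsilon]$, with different one-sided derivatives at $d$, the identified set for $MCR(d)$ is $\mathbb R$.
\item[(d)] $\theta$ is point identified if $S=(0,1)$. Otherwise its identified set is $\mathbb R$.
\item[(e)] The identified set for $ACRT^{\mathrm{loc}}$ is $\mathbb R$, whatever $S$ is.
\end{itemize}
\end{theorem}

Parts (a) and (b) show that, up to a countable set, the dose distribution alone decides where causal responses can be learned. The reason is as follows. Two populations that fit the same data have fields whose difference has no flux across $\Gamma$. The graph $\Gamma$ is then an invariant curve of a smooth planar flow, and it can be irregular only where that flow is at rest. If irregular points accumulate from both sides and the divergence is not zero, $\Gamma$ must lie in a center manifold. Center manifolds are $C^s$, which is a contradiction.

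Part (c) shows why one kink is not enough. The two arms of a kink can be the two invariant curves of a saddle, and a saddle can have any divergence. This obstruction comes from the term $B$, so it does not arise when rank invariance is imposed.

Part (e) explains our choice of target. The units that sit at dose $d$ and the units that a reform moves across $d$ are different mixtures of types. An irregular schedule is informative about the second mixture.

\begin{remark}[Strong parallel trends]
Suppose also that strong parallel trends holds and that $ATT(d)=\E[\tau(d)]$ is $C^s$. Then $(ATT(l),0)$ is another field that satisfies \eqref{eq:flux}. The proof of part (b) gives $MCR(d)=ATT'(d)$ at the doses covered by that part. So our estimand agrees with that of CGBS when their assumption holds.
\end{remark}

\section{Estimators that Target the Marginal Causal Response}

A finite sample cannot establish that $S=(0,1)$. We therefore want inference that remains valid when it fails. This requires a quantitative version of Assumption \ref{a:sm}. Let $\mathcal K$ be the set of $C^s$ fields $X=(a,b)$ on $[0,1]^2$ whose components, and their partial derivatives up to order $s$, are bounded in absolute value by a known constant $M$.

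\begin{ass}{3}[Bounds]\label{a:3}
$\E[\Delta Y^2]\le M^2$, and $(\mu_0+A,B)$ agrees near $\Gamma$ with some $X_0\in\mathcal K$.
\end{ass}

Let $\mathcal P(F)$ be the set of populations with dose distribution $F$ that satisfy Assumptions \ref{a:1}, \ref{a:3}, \ref{a:pt} and \ref{a:sm}. In this class $|\theta|\le2M$.

\subsection{An estimator and a confidence interval}

For a distribution function $G$ with quantile function $Q$, a bounded weight function $w$ and a field $X=(a,b)$, define
\begin{align*}
\Lambda(w,X,G)&=\int_0^1w(Q(u))\,a(Q(u),u)\,du-\int_0^1w(l)\,b(l,G(l))\,dl,\\
T(w,X,G)&=\int_0^1w(Q(u))\,(a_l+b_u)(Q(u),u)\,du,\\
\Bias(w,G)&=\sup_{X\in\mathcal K}|\Lambda(w,X,G)-T(1,X,G)|.
\end{align*}
By Theorem \ref{thm:flux}, $\E[w(D)\Delta Y]=\Lambda(w,X_0,F)$ and $\theta=T(1,X_0,F)$. We look for weights that turn the flux into the divergence.

Condition on having $2n$ treated units, and split them into halves with empirical dose distributions $\widehat F$ and $F_n$. Divide $(0,1]$ into bins of width $h$. Divide each bin $I$ into $N$ equal cells $E_1,\dots,E_N$, open on the left and closed on the right. On each bin, choose the cell weights of least Euclidean norm that solve the linear equations
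\begin{equation}\label{eq:bal}
\sum_{k=1}^Nw_k\,\Lambda(\mathbf 1_{E_k},\Pi,\widehat F)=T(\mathbf 1_I,\Pi,\widehat F)
\quad\text{for all polynomial fields $\Pi$ of degree at most $s-1$.}
\end{equation}
If there is no solution, use zero weights on that bin. Let $\widehat w$ be the resulting step function. On the second half of the sample, compute
\[
\widetilde\theta=\frac1n\sum_i\widehat w(D_i)\Delta Y_i,\qquad
\chi=\Bias(\widehat w,F_n)+M\|\widehat w\|_\infty\sqrt{\frac{8}{\alpha n}}+2M(\|\widehat w\|_\infty+3)\sqrt{\frac{\log(4/\alpha)}{2n}} .
\]
The estimator $\widehat\theta$ is the point of $[-2M,2M]$ nearest to $\widetilde\theta$. The confidence interval is $CI=[\widetilde\theta-\chi,\widetilde\theta+\chi]\cap[-2M,2M]$. Neither uses an estimate of the dose density.

\begin{theorem}\label{thm:cover}
For every $F$ allowed by Assumption \ref{a:1}, every population in $\mathcal P(F)$, and all $n$, $h$, $N$ and $\alpha\in(0,1)$, we have $\P(\theta\in CI)\ge1-\alpha$.
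\end{theorem}

Coverage does not require $\theta$ to be identified. It is also preserved if $\Bias(\widehat w,F_n)$ is replaced by any upper bound.

\subsection{How much can be learned}

We consider two kinds of dose distribution. For non-integer $\gamma\in(1,s)$, call $F$ \emph{$\gamma$-rough} with constant $L$ if it satisfies Assumption \ref{a:2}, has H\"older $C^\gamma$ norm at most $L$, and obeys
\begin{equation}\label{eq:rough}
\inf_{\deg q\le\lfloor\gamma\rfloor}\ \sup_{E}|F-q|\ge|E|^\gamma/L\qquad\text{for every interval }E\subseteq[0,1],
\end{equation}
where the infimum is over polynomials. Say that $F$ has \emph{$m$ brackets} if its density alternates between fixed positive values $f_1\ne f_2$ on $m$ equal intervals, where $m$ is a multiple of $2s$.

\begin{theorem}\label{thm:rate}
Let $\alpha<1/2$, and consider either of the following cases.
\begin{itemize}
\item[(a)] $F$ is $\gamma$-rough with constant $L$. Set $h=1/\lceil n^{1/(2s)}\rceil$ and $r=n^{-(s-\gamma)/(2s)}$.
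\item[(b)] $F$ has $m\le n^{1/(2s)}$ brackets. Set $h=2s/m$ and $r=m^{-(s-1)}$.
\end{itemize}
There is an $N_0$ such that, for each fixed $N\ge N_0$,
\[
\sup_{\mathcal P(F)}\ \E\big[\,|\widehat\theta-\theta|+\mathrm{length}(CI)\,\big]\le Cr .
\]
Conversely, even if $F$ is known, every estimator has worst-case mean absolute error at least $cr$ over $\mathcal P(F)$. Every interval with coverage $1-\alpha$ over $\mathcal P(F)$ has worst-case expected length at least $cr$. The number $N_0$ depends only on $(s,\gamma,L)$ in case (a) and on $(s,f_1)$ in case (b). The positive constants $c$ and $C$ depend only on these and on $(M,\alpha,N)$.
\end{theorem}

In case (a), the rate approaches $n^{-1/2}$ as the population becomes smoother relative to the schedule. The lower bound is proved in a rank-invariant submodel. So allowing arbitrary reordering of units, and not knowing $F$, cost nothing in the rate.

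Case (b) connects the result to schedules with finitely many irregularities. By Theorem \ref{thm:id}, such a schedule does not point identify $MCR$ at any dose. Under the bounds in Assumption \ref{a:3}, however, the remaining uncertainty about $\theta$ falls as $m^{-(s-1)}$.

Our proof obtains $N_0$ by compactness and does not give its value. This affects the guarantee on length, but not the guarantee on coverage.

\begin{remark}[Rough distributions are typical]
Among $C^\gamma$ distribution functions with a positive density on $[0,1]$, those that are $\gamma$-rough for some $L$ form an open and dense set in the $C^\gamma$ norm. Openness follows from Taylor's theorem. For density, take compactly supported orthonormal wavelets $\psi_{jk}$ of class $C^{\lfloor\gamma\rfloor+1}$. For those supported in $[0,1]$, raise every coefficient of $F$ that is smaller in modulus than $\varepsilon2^{-j(\gamma+1/2)}$ to that value. The change vanishes at $0$ and $1$ and has $C^\gamma$ norm $O(\varepsilon)$ (Meyer, 1992). Every interval $E$ contains the support of a wavelet with $2^{-j}$ of order $|E|$. That wavelet is orthogonal to polynomials of degree at most $\lfloor\gamma\rfloor$, which gives \eqref{eq:rough}.
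\end{remark}

\section{Extensions}

\subsection{No untreated units and non-parallel trends}

Replace Assumption \ref{a:pt} by the condition that $Z(l,u)=\E[(Y_2(0)-Y_1(0))\one{R(l)\le u}]$ is $C^{s+1}$ near $\Gamma$. Apply the proof of Theorem \ref{thm:flux} to $Y_2(l)-Y_1(0)$ in place of $\tau(l)$. Then \eqref{eq:flux} holds with $\mu_0$ removed and with the field $(A+Z_u,\,B-Z_l)$. This field has the same divergence as $(A,B)$. Hence Theorem \ref{thm:id}(b) continues to hold, as do Theorem \ref{thm:cover} and the upper bounds of Theorem \ref{thm:rate} when Assumption \ref{a:3} is imposed on the new field. No untreated group is needed.

\subsection{Pre-treatment checks}

The same argument applies to any predetermined variable, such as a pre-treatment outcome, whose partial means satisfy these smoothness and moment bounds. Its field has zero divergence. So $CI$, computed with that variable in place of $\Delta Y$, contains zero with probability at least $1-\alpha$. This gives a placebo test of the premise that unit characteristics vary smoothly across margins. It cannot detect irregularities that affect only the gains, such as a direct effect of a bracket on the outcome.

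\appendix
\section{Proofs of Main Results}\label{app}

\subsection*{Proof of Theorem \ref{thm:flux}}

For every unit, checking the cases $D\le l_1$, $l_1<D\le l_2$ and $D>l_2$ shows that
\[
\tau(D)\one{l_1<D\le l_2}=\tau(l_2)\one{D\le l_2}-\tau(l_1)\one{D\le l_1}-\int_{l_1}^{l_2}\tau'(l)\one{D\le l}\,dl .
\]
Take expectations. By Assumption \ref{a:pt}, the left side becomes the left side of \eqref{eq:flux}. By Assumption \ref{a:sm} and Fubini's theorem, the right side becomes
\[
H(l_2,F(l_2))-H(l_1,F(l_1))-\int_{l_1}^{l_2}J(l,F(l))\,dl .
\]
Since $F$ is continuous and monotone, the chain rule turns this into $\int H_u\,dF+\int(H_l-J)\,dl$, which is \eqref{eq:flux}. Finally, $A_l+B_u=H_{ul}+J_u-H_{lu}=J_u$. \qed

\subsection*{Proof of Theorem \ref{thm:id}}

Call a $C^s$ field $(a,b)$ \emph{tangent} if $a(l,F(l))f(l)=b(l,F(l))$ for almost every $l$. By Theorem \ref{thm:flux}, the fields of two observationally equivalent populations differ by a tangent field. The next lemma is a converse.

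\begin{lemma}\label{lem:add}
Let $(a,b)$ be a tangent field with compact support in $(0,1)^2$. For any population satisfying the assumptions of Theorem \ref{thm:id}, there is an observationally equivalent one that satisfies them and has field $(A+a,B+b)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a population with field $(a,b)$.} This step does not use tangency. Let $U$ be uniform, and let $\sigma=\pm1$ be an independent fair sign. Put
\[
G^\sigma(l,u)=u-\frac{\sigma\, l\,u(1-u)}{2L},\qquad g^\sigma=G^\sigma_u\in[\tfrac12,\tfrac32],\qquad \rho^\sigma=-\frac{G^\sigma_l}{g^\sigma}.
\]
Define $R(l)$ by $G^\sigma(l,R(l))=U$. Then $R(l)$ is uniform, $\P(\sigma\mid R(l)=u)=g^\sigma/2$, and $R'(l)=\rho^\sigma(l,R(l))$. We have $|\rho^\sigma|\le1/(4L)$ and $\E[R'(l)\mid R(l)]=0$. The function $v(l,u)=\E[R'(l)^2\mid R(l)=u]$ is smooth and positive on $(0,1)^2$.

The map $l\mapsto G^\sigma(l,F(l))$ increases from $0$ to $1$, with derivative $g^\sigma(f-\rho^\sigma)>0$. Let $D$ solve $G^\sigma(D,F(D))=U$. Then $D\le l$ if and only if $R(l)\le F(l)$, so $D$ has distribution $F$. Set
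\[
\tau(l)=a(l,R(l))+R'(l)\,\frac{b(l,R(l))}{v(l,R(l))}.
\]
Both $\tau$ and $\tau'$ are bounded. Also $\E[\tau(l)\mid R(l)=u]=a$ and $\E[\tau(l)R'(l)\mid R(l)=u]=b$. For a smooth function $\phi$ with compact support in $(0,1)$, differentiating $\E[\tau(l)\phi(R(l))]$ in $l$ gives
\[
\int a_l\phi\,du=\E[\tau'(l)\phi(R(l))]+\int b\,\phi'\,du .
\]
Hence $\E[\tau'(l)\mid R(l)=u]=a_l+b_u$. It follows that $H=\int_0^ua$ and $J=H_l+b$. So Assumption \ref{a:sm} holds with field $(a,b)$.

\emph{Step 2: matching the data.} Take an equal mixture of the original treated population and the one from Step 1, and double every unit's gain. Denote the new gain by $\widetilde\tau$. The dose distribution is still $F$, and the functions $H$ and $J$ add. So the mixture has field $(A+a,B+b)$. By tangency and the identity in the proof of Theorem \ref{thm:flux}, $\E[\widetilde\tau(D)\mid D]$ equals the original $\E[\tau(D)\mid D]$.

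Given $D$, draw $(Y_1,Y_2)$ from its observed conditional law. Define $Y_2(0)=Y_2-\widetilde\tau(D)$ and $Y_2(l)=Y_2(0)+\widetilde\tau(l)$. Leave the untreated units unchanged. The observed distribution is the same as before, and Assumption \ref{a:pt} holds.
\end{proof}

Tangent fields can be scaled, or multiplied by a smooth cutoff, and remain tangent. So the identified set for $MCR(d)$ is $\mathbb R$ whenever some field, tangent near $x_0=(d,F(d))$, has nonzero divergence at $x_0$.

\medskip\noindent\emph{Part (a).} Take $a=\zeta(l,u)(F(l)-u)$ and $b=0$. Here $\zeta\ge0$ is a smooth cutoff, supported over regular doses, with $\zeta(x_0)=1$. The field is $C^s$ and tangent, and its divergence on $\Gamma$ is $\zeta f$.

\medskip\noindent\emph{Part (b).} We use the center manifold theorem (Haragus and Iooss, 2011, Chapter 2, Theorem 2.9) in the following form. Let $X$ be a planar $C^s$ field, $s\ge2$, with $X(x_0)=0$. Suppose its Jacobian at $x_0$ has eigenvalues $0$ and $\lambda\ne0$. Then there are a neighborhood $O$ of $x_0$ and a $C^s$ curve $W$ through $x_0$, tangent to the kernel of the Jacobian, such that $W$ contains every solution of $\dot x=X(x)$ that stays in $O$ for all $t\in\mathbb R$.

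Let $X=(a,b)$ be tangent. We must show that its divergence at $x_0$ is zero.

First we show that $X$ vanishes on $\Gamma$ above $S$. If $a\ne0$ at a point of $\Gamma$, then nearby $F'=(b/a)(l,F(l))$ almost everywhere. The right side is continuous, so $F$ is $C^1$ there, and by induction $C^{s+1}$. Thus $a=0$ above $S$. Tangency and continuity give $|b|\le L|a|$ on $\Gamma$. So $b=0$ at every point of $\Gamma$ where $a=0$.

The set $S$ is closed in $(0,1)$, so $d\in S$ and $X(x_0)=0$. Other zeros of $X$ converge to $x_0$ along $\Gamma$. Since $F$ is Lipschitz, a subsequence of their secant directions converges to a non-vertical vector. That vector lies in the kernel of the Jacobian.

Suppose the divergence at $x_0$ is not zero. The Jacobian then has eigenvalues $0$ and $\lambda\ne0$. After shrinking $O$, the curve $W\cap O$ lies in the graph of a $C^s$ function $u=g(l)$. Choose $d_-<d<d_+$ in $S$ such that the arc of $\Gamma$ over $[d_-,d_+]$ lies in $O$. Take any $l_0\in[d_-,d_+]$.

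If $a(l_0,F(l_0))=0$, then $(l_0,F(l_0))$ is a constant solution and lies in $W$. Otherwise, solve $\dot l=a(l,F(l))$ starting from $l_0$. The right side is Lipschitz and vanishes at $d_\pm$. So the solution exists for all time, stays in $[d_-,d_+]$, and never reaches a zero of $a$. Along it, $F$ is $C^1$ with $F'=b/a$. Hence $(l(t),F(l(t)))$ solves $\dot x=X(x)$ inside $O$, and again $(l_0,F(l_0))\in W$.

Therefore $F=g$ on $[d_-,d_+]$. This makes $d$ regular, a contradiction. Finally, a point of $S$ that is not a two-sided limit of $S$ is an endpoint of a component of $(0,1)\setminus S$. There are countably many components.

\medskip\noindent\emph{Part (c).} Extend the left and right pieces of $F$ to $C^{s+1}$ functions $g_1$ and $g_2$ near $d$. Take $a=u-g_1(l)$ and $b=g_2'(l)\,a$. On the left arm of $\Gamma$ both vanish. On the right arm $b=fa$. So the field is tangent near $x_0$. Its divergence at $x_0$ is $g_2'(d)-g_1'(d)\ne0$.

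\medskip\noindent\emph{Part (d).} If $S=(0,1)$, part (b) applies at every dose. Otherwise, the field in part (a) changes $\theta$ by $\int\zeta f\,dF>0$, and it can be scaled freely.

\medskip\noindent\emph{Part (e).} Let $a$ be smooth with compact support in $(0,1)^2$. Consider two auxiliary populations. The first is built in Step 1 with field $(a,0)$. The second has $R(l)=F(D)$ and $\tau(l)=-a(l,F(D))$, so its field is $(-a,0)$.

In the first population, $\tau'(D)=a_l+a_uR'(D)$, and $(\sigma,D)$ has density $g^\sigma(f-\rho^\sigma)/2$. In the second, $\tau'(D)=-a_l$. All these functions are evaluated on $\Gamma$. The two values of $\E[\tau'(D)]$ therefore add to
\[
\int a_u\sum_{\sigma}\tfrac12\,g^\sigma\rho^\sigma(f-\rho^\sigma)\,dl=-\int(a_uv)(l,F(l))\,dl .
\]
This takes any real value as $a$ varies. Mix the original population and the two auxiliary ones equally, and triple all gains. The field is unchanged, so the data can be matched as in Step 2. The value of $ACRT^{\mathrm{loc}}$ changes by the displayed amount. \qed

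\subsection*{Proof of Theorem \ref{thm:cover}}

Write $\P_n$ for the empirical measure of either half of the sample and $G_n$ for its dose distribution function. Put
\[
\kappa(w)=\sup_l|(\P_n-\P)[w(D)\one{D\le l}]|,\qquad \kappa=\kappa(1).
\]
For $X=(a,b)\in\mathcal K$, let $g_X(l)=a(l,F(l))$.

\begin{lemma}\label{lem:transfer}
Almost surely, for every bounded $w$ and every $X\in\mathcal K$,
\begin{gather*}
|\Lambda(w,X,G_n)-\Lambda(w,X,F)-(\P_n-\P)[wg_X]|\le2M\|w\|_\infty\kappa,\\
|T(1,X,G_n)-T(1,X,F)|\le6M\kappa,\qquad |(\P_n-\P)[wg_X]|\le3M\kappa(w).
\end{gather*}
Consequently $|\Bias(w,G_n)-\Bias(w,F)|\le2M(\|w\|_\infty+3)\kappa+3M\kappa(w)$.
\end{lemma}

\begin{proof}
If $Q_n$ is the quantile function of $G_n$, then $|u-F(Q_n(u))|\le\kappa$ for all $u\in(0,1)$. In $\Lambda(w,X,G_n)$, replace the second argument of $a$ by $F(Q_n(u))$ and that of $b$ by $F(l)$. Each replacement costs at most $M\|w\|_\infty\kappa$. This proves the first bound.

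The same replacement in $T$ costs at most $2M\kappa$. The function $l\mapsto(a_l+b_u)(l,F(l))$ has total variation at most $4M$, so integration by parts gives the second bound. The third also follows by parts, since $|g_X|\le M$ and $g_X$ has total variation at most $2M$.
\end{proof}

Condition on the first half of the sample, so that $\widehat w$ is fixed. Write $\widetilde\theta-\theta$ as the sum of
\[
\widetilde\theta-\Lambda(\widehat w,X_0,F_n),\qquad
\Lambda(\widehat w,X_0,F_n)-T(1,X_0,F_n),\qquad
T(1,X_0,F_n)-\theta .
\]
By Lemma \ref{lem:transfer},
\[
|\widetilde\theta-\theta|\le\big|(\P_n-\P)[\widehat w(D)(\Delta Y-g_{X_0}(D))]\big|+\Bias(\widehat w,F_n)+2M(\|\widehat w\|_\infty+3)\kappa .
\]
The centered average in the first term has standard deviation at most $2M\|\widehat w\|_\infty/\sqrt n$. By Chebyshev's inequality, that term exceeds $M\|\widehat w\|_\infty\sqrt{8/(\alpha n)}$ with probability at most $\alpha/2$. The Dvoretzky--Kiefer--Wolfowitz inequality states that $\P(\kappa>t)\le2e^{-2nt^2}$ (Massart, 1990). So $\kappa$ exceeds $\sqrt{\log(4/\alpha)/(2n)}$ with probability at most $\alpha/2$. \qed

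\subsection*{Proof of Theorem \ref{thm:rate}}

Identify a field $(a,b)$ with the differential form $a\,du-b\,dl$. Then $\Lambda(\mathbf 1_E,X,G)$ is the line integral of this form along the graph of $G$ over $E$, with jumps filled in by vertical segments. The exterior derivative of the form is $(a_l+b_u)\,dl\wedge du$.

For a polynomial form $\eta=P\,dx+Q\,dz$, let $|\eta|$ be the Euclidean norm of its coefficients and let $\bar Q(x,z)=\int_0^zQ$. Its integral along the filled-in graph of a function $z$ over $(0,t]$ is
\begin{equation}\label{eq:line}
\Psi(z,\eta,t)=\bar Q(t,z(t))-\bar Q(0,z(0))+\int_0^t(P-\bar Q_x)(x,z(x))\,dx .
\end{equation}
For forms of bounded degree and uniformly bounded $z$, this is $O(|\eta|)$. It is also Lipschitz in $z$ in the supremum norm, with constant $O(|\eta|)$.

In case (a), let $\mathcal Z$ be the set of $L$-Lipschitz functions on $[0,1]$ that vanish at $0$ and satisfy \eqref{eq:rough}. Let $\mathcal V$ be the space of polynomial forms of degree at most $s^2$. In case (b), let $\mathcal Z$ contain only the function that vanishes at $0$ and has slopes alternating between $f_1$ and $f_2$ on $2s$ equal pieces. Let $\mathcal V$ consist of the forms of degree at most $s-1$, and set $\gamma=1$.

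\begin{lemma}\label{lem:rank}
There are $N_0$ and $c_0>0$ with the following property. For $N\ge N_0$, $z\in\mathcal Z$ and $\eta\in\mathcal V$, the integral of $\eta$ along the graph of $z$ has modulus at least $c_0|\eta|/N$ over one of the $N$ equal cells of $(0,1]$.
\end{lemma}

\begin{proof}
We first show that $\Psi(z,\eta,\cdot)\equiv0$ forces $\eta=0$. The hypothesis means that $P+Qz'=0$ almost everywhere on the graph.

In case (a), \eqref{eq:rough} and Taylor's theorem show that $z$ is not $C^\infty$ on any interval. If $Q\ne0$ at a point of the graph, then $z$ solves a smooth differential equation nearby and is $C^\infty$ there. So $Q$, and hence $P$, vanish on the graph. Suppose some nonzero polynomial vanishes on the graph, and take one of least degree. It must depend on its second argument. Its derivative in that argument has lower degree, so it is nonzero somewhere on the graph. The implicit function theorem then makes $z$ smooth nearby, a contradiction. Hence $P=Q=0$.

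In case (b), for $j=1,2$, the polynomial $P+f_jQ$ has degree at most $s-1$ and vanishes on $s$ distinct parallel lines. So it is zero. Since $f_1\ne f_2$, we get $P=Q=0$.

The set $\mathcal Z$ is compact in the supremum norm, by the Arzel\`a--Ascoli theorem. By \eqref{eq:line}, $\sup_t|\Psi(z,\eta,t)|$ is continuous in $(z,\eta)$. It is therefore at least some $2c_0>0$ when $z\in\mathcal Z$ and $|\eta|=1$. Also $\Psi$ is Lipschitz in $t$, uniformly over these $(z,\eta)$. So for all large $N$, some grid point has $|\Psi(z,\eta,k/N)|\ge c_0$. This value is a sum of at most $N$ cell integrals.
\end{proof}

\noindent\emph{Upper bounds.} In both cases $h^{s-\gamma}+h^{-\gamma}n^{-1/2}\le Cr$ and $r\le1$. We use the maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) in the following form: for nonrandom $w$,
\begin{equation}\label{eq:max}
\E[\kappa(w)^2]\le C\,\E[w(D)^2]/n .
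\end{equation}
In Steps 1--3, $\kappa$ and $\kappa(\cdot)$ refer to the first half of the sample. Let $\mathcal E=\{\kappa\le c_1h^\gamma\}$, where $c_1$ is a small constant chosen below. Then $\P(\mathcal E^c)\le2\exp(-2c_1^2nh^{2\gamma})\le Cr$. The error and the length are at most $4M$, so $\mathcal E^c$ contributes $O(r)$.

\emph{Step 1: stability of the weights.} Fix a bin $I=(d_0,d_0+h]$ and let $e_I=\kappa(\mathbf 1_I)$. Then $e_I\le2\kappa$, and $\E e_I^2\le Ch/n$ by \eqref{eq:max}. Let $q$ be the Taylor polynomial of $F$ at $d_0$ of degree $\lfloor\gamma\rfloor$ in case (a), and the constant $F(d_0)$ in case (b). Change coordinates by
\[
\Phi(x,z)=\big(d_0+hx,\ q(d_0+hx)+h^\gamma z\big).
\]
The graph of $F$ over $I$ becomes the graph of some $z_I\in\mathcal Z$.

Polynomial fields of degree at most $s-1$ are preserved by vertical translation. So the solutions of \eqref{eq:bal} do not change if we translate $\widehat F$ to agree with $F$ at $d_0$. The translated graph becomes that of a function $\widehat z_I$ with $\|\widehat z_I-z_I\|_\infty\le e_Ih^{-\gamma}$.

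The pullback $\Phi^*$ maps these polynomial fields injectively into $\mathcal V$. Give them the norm $|\Phi^*\Pi|$, and choose an orthonormal basis. Equation \eqref{eq:bal} then reads $\widehat\Sigma^{\top}w=\widehat\lambda$, where $\widehat\Sigma$ maps $\Pi$ to its $N$ cell integrals. Let $\Sigma$ and $\lambda$ be the corresponding objects for $F$. By Lemma \ref{lem:rank} and \eqref{eq:line}, the singular values of $\Sigma$ are bounded above and away from zero. On $\mathcal E$, also $\|\widehat\Sigma-\Sigma\|\le Ce_Ih^{-\gamma}$.

For $\lambda$, note that
\[
\Phi^*(dl\wedge du)=h^{1+\gamma}\,dx\wedge dz,\qquad \Phi^*du=h\,\big(q'(d_0+hx)\,dx+h^{\gamma-1}dz\big).
\]
Pullback commutes with the exterior derivative. Hence $T(\mathbf 1_I,\Pi,F)$ equals $h^{-\gamma}$ times the integral, along the graph of $z_I$, of a polynomial form of bounded degree and norm $O(|\Phi^*\Pi|)$. The same form, integrated along the graph of $\widehat z_I$, gives the empirical version. By \eqref{eq:line}, $\|\lambda\|\le Ch^{-\gamma}$, and on $\mathcal E$, $\|\widehat\lambda-\lambda\|\le Ce_Ih^{-2\gamma}$.

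Choose $c_1$ so small that, on $\mathcal E$, the least singular value of $\widehat\Sigma$ is at least half that of $\Sigma$. Then $\widehat w_I=\widehat\Sigma(\widehat\Sigma^\top\widehat\Sigma)^{-1}\widehat\lambda$. Let $w_I^\circ=\Sigma(\Sigma^\top\Sigma)^{-1}\lambda$, and let $w^\circ$ be the nonrandom step function with these values. On $\mathcal E$,
\begin{equation}\label{eq:w}
\|\widehat w\|_\infty+\|w^\circ\|_\infty\le Ch^{-\gamma},\qquad \|\widehat w_I-w^\circ_I\|\le Ce_Ih^{-2\gamma}.
\end{equation}

\emph{Step 2: bias in the first half.} On $\mathcal E$, the filled-in graph of $\widehat F$ over each bin has length at most $Ch$. For $X\in\mathcal K$, let $\Pi$ be its Taylor polynomial of degree $s-1$ at $(d_0,\widehat F(d_0))$. On that graph, $X-\Pi$ is $O(h^s)$ and its divergence is $O(h^{s-1})$. Equation \eqref{eq:bal} is exact for $\Pi$. So the bin contributes at most $C(h^{-\gamma}h^{s+1}+h^s)$ to the bias. Summing over the $1/h$ bins gives $\Bias(\widehat w,\widehat F)\le Ch^{s-\gamma}$.

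\emph{Step 3: bias in the population.} The weights depend on the first half, so \eqref{eq:max} does not apply to them directly. By \eqref{eq:w}, on $\mathcal E$,
\[
\kappa(\widehat w)\le\kappa(w^\circ)+\sum_I2Ne_I\|\widehat w_I-w_I^\circ\|\le\kappa(w^\circ)+Ch^{-2\gamma}\sum_Ie_I^2 .
\]
The right side has expectation at most $C(h^{-\gamma}n^{-1/2}+h^{-2\gamma}n^{-1})\le Cr$. Lemma \ref{lem:transfer} and Step 2 now give $\E[\Bias(\widehat w,F)\mathbf 1_{\mathcal E}]\le Cr$.

\emph{Step 4: the second half.} Given the first half, the conditional mean of $|\widetilde\theta-\theta|$ is at most $\Bias(\widehat w,F)+M\|\widehat w\|_\infty/\sqrt n$. By Lemma \ref{lem:transfer} and \eqref{eq:max}, the conditional mean of $\chi$ is at most $\Bias(\widehat w,F)+C(1+\|\widehat w\|_\infty)/\sqrt n$. Step 3 and \eqref{eq:w} complete the upper bounds.

\medskip\noindent\emph{Lower bounds.} Let $Y_1=0$, and let $Y_2(0)\sim N(0,M^2/2)$ be independent of $D$. Take $R(l)=F(D)$ and $\tau(l)=a(l,F(D))$, so that the field is $(a,0)$. We compare $a=0$, for which $\theta=0$, with one alternative. Let $\varepsilon=c_2r$ for a small constant $c_2>0$.

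In case (a), the quantile function $F^{-1}$ has bounded $C^\gamma$ norm. Extend it to $\mathbb R$ with comparable norm. Convolve it at scale $h$ with a smooth, compactly supported kernel that integrates to one and whose moments of orders $1,\dots,\lfloor\gamma\rfloor$ vanish. The result $\varphi$ satisfies $\|\varphi-F^{-1}\|_\infty\le Ch^\gamma$ on $[0,1]$, and its derivatives up to order $s$ are at most $Ch^{\gamma-s}$. Take
\[
a(l,u)=\varepsilon\,(l-\varphi(u)).
\]
Then $\theta=\varepsilon$, and $|a|\le Cc_2n^{-1/2}$ on $\Gamma$. For small $c_2$, Assumption \ref{a:3} holds. The Kullback--Leibler divergence between the two sample distributions is at most $Cc_2^2$.

In case (b), let $l_j$ be the midpoint of bracket $j$, and let $F_j$ be the affine extension of $F$ from that bracket. Let $\zeta\ge0$ be smooth and supported in $(-\frac12,\frac12)$, with $\zeta(0)=1$. Take
\[
a(l,u)=\varepsilon\sum_{j=1}^m\zeta\big(m(l-l_j)\big)\,\zeta\big(m(u-F_j(l))\big)\,(F_j(l)-u).
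\]
The summands have disjoint supports, and the derivatives of $a$ up to order $s$ are $O(\varepsilon m^{s-1})$. So Assumption \ref{a:3} holds for small $c_2$. On $\Gamma$ we have $a=0$, so the two sample distributions coincide. Moreover, $\theta=\varepsilon\sum_j\int\zeta(m(l-l_j))f(l)^2\,dl\ge c\,\varepsilon$.

In both cases, the two values of $\theta$ differ by some $\Delta\ge cr$. By Pinsker's inequality, we can choose $c_2$ so that the total variation distance between the sample distributions is at most $(1-2\alpha)/2$. Any estimator then has mean absolute error at least $\Delta/4$ under one of the two populations. Any valid interval contains both values with probability at least $(1-2\alpha)/2$ when $a=0$. Its expected length is then at least $(1-2\alpha)\Delta/2$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angrist, J., K. Graddy and G. Imbens (2000). The interpretation of instrumental variables estimators in simultaneous equations models with an application to the demand for fish. \emph{Review of Economic Studies} 67.

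Armstrong, T. and M. Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.

Bertanha, M. (2020). Regression discontinuity design with many thresholds. \emph{Journal of Econometrics} 218.

Blomquist, S., A. Kumar, C.-Y. Liang and W. Newey (2015). Individual heterogeneity, nonlinear budget sets, and taxable income. Cemmap working paper.

Blomquist, S., W. Newey, A. Kumar and C.-Y. Liang (2021). On bunching and identification of the taxable income elasticity. \emph{Journal of Political Economy} 129.

Breitung, J., A. Mayer and D. Wied (2024). Asymptotic properties of endogeneity corrections using nonlinear transformations. \emph{Econometrics Journal} 27. arXiv:2207.09246.

Caetano, C., G. Caetano, L. Goff and E. Nielsen (2025). Identification of causal effects with a bunching design. arXiv:2507.05210.

Callaway, B., A. Goodman-Bacon and P. H. C. Sant'Anna (2025). Difference-in-differences with a continuous treatment. arXiv:2107.02637, first version 2021.

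Card, D., D. Lee, Z. Pei and A. Weber (2015). Inference on causal effects in a generalized regression kink design. \emph{Econometrica} 83.

Datta, A. and M. Stein (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. Preprint.

Donoho, D. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22.

Friz, P. and A. Shekhar (2013). Doob--Meyer for rough paths. \emph{Bulletin of the Institute of Mathematics, Academia Sinica} 8.

Gin\'e, E. and R. Nickl (2010). Confidence bands in density estimation. \emph{Annals of Statistics} 38.

Hairer, M. and N. Pillai (2013). Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. \emph{Annals of Probability} 41.

Haragus, M. and G. Iooss (2011). \emph{Local Bifurcations, Center Manifolds, and Normal Forms in Infinite-Dimensional Dynamical Systems}. Springer.

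Heckman, J., S. Urzua and E. Vytlacil (2006). Understanding instrumental variables in models with essential heterogeneity. \emph{Review of Economics and Statistics} 88.

Jonsson, A. and H. Wallin (1984). \emph{Function Spaces on Subsets of $\mathbb R^n$}. Harwood.

Kasy, M. (2011). Identification in triangular systems using control functions. \emph{Econometric Theory} 27.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18.

Meyer, Y. (1992). \emph{Wavelets and Operators}. Cambridge University Press.

Park, S. and S. Gupta (2012). Handling endogenous regressors by joint estimation using copulas. \emph{Marketing Science} 31.

van der Vaart, A. and J. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Yu, F. (2026). Two margins in difference-in-differences with a continuous treatment. arXiv:2609.09488.

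\endgroup
\end{document}
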